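\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\Reg}{\text{\rm Reg}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Squint for Online PCA and the Price of Learning Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the optimal second-order quantile regret for online PCA, the matrix version of the expert problem.
For rank $k$ in dimension $d$, the Squint bound of~\citet{koolen2015second} holds once the number of experts is replaced by the number of plane partitions in a $k\times(d-k)\times j$ box, where $j$ measures how far the losses are from commuting with the comparator.
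We prove a matching lower bound for every $j$.
Already for $k=1$, the complexity term grows with $j$ from $\ln d$ to beyond $d$, so second-order bounds, unlike worst-case bounds, do not extend to matrices for free.
We also show that the shared variance of~\citet{luo2026short} leads to a polynomial-time variant, which for $k=1$ has regret $O(\ln(dT)/\Delta)$ under an eigengap $\Delta$.
\end{abstract}

\section{Online PCA and Squint}
Online PCA is played for $T$ rounds with parameters $1\le k<d$.
We identify a subspace of $\bbC^d$ with its orthogonal projector and write $\inner{A,B}=\tr(A^*B)$.
At time $t$, the learner picks a mixture of $k$-dimensional subspaces, that is, a matrix $P_t$ with $0\preceq P_t\preceq I$ and $\tr P_t=k$.
The adversary answers with a Hermitian matrix $0\preceq L_t\preceq I$, which is revealed, and the learner pays $\inner{P_t,L_t}$.
(Against real losses, one can play the real part of $P_t$.)
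For $k=1$ and diagonal losses, this is the expert problem with $d$ experts.

For a $k$-dimensional subspace $E$, define
\[
\Reg(E)=\sum_{t=1}^T\inner{P_t-E,L_t},\quad
V(E)=\sum_{t=1}^T\inner{P_t-E,L_t}^2,\quad
C(E)=\sum_{t=1}^T\|(I-E)L_tE\|_F^2 .
\]
Here $V(E)$ is the variance used by Squint.
The quantity $C(E)$ does not involve the learner, and it vanishes exactly when all losses commute with $E$.
For a subspace $F$ of dimension $n\ge k$, let $\Reg(F)$, $V(F)$ and $C(F)$ be the expectations of these quantities over a uniformly random $k$-dimensional $E\subseteq F$.
Let $F_n^\star$ be spanned by $n$ eigenvectors of $\sum_tL_t$ with the smallest eigenvalues.
For $k=1$, $\Reg(F_n^\star)$ is at least the regret to the $n$-th best eigenvector, which is the $\epsilon$-quantile regret for $\epsilon=n/d$.

\paragraph{Known Guarantees}
For experts, Squint~\citep{koolen2015second} has $\epsilon$-quantile regret of order $\sqrt{V\ln(1/\epsilon)}+\ln(1/\epsilon)$ up to $\ln\ln T$ terms, where $V$ is the average variance of the top experts.
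\citet{luo2026short} and \citet{freund2026second} instead use one variance shared by all experts, with weights given by the curvature of a potential.
The learner's own weights cannot serve this purpose~\citep{marinov2021pareto}.

Worst-case and small-loss bounds carry over from diagonal to general matrices~\citep{tsuda2005matrix,warmuth2008randomized,nie2016online}.
\citet{warmuth2007free} and \citet{koolen2011eigenvectors} asked how far this ``free matrix lunch'' extends.
For $k=1$, there are second-order bounds with a tuned learning rate~\citep{steinhardt2014adaptivity}, and \citet{gong2025instance} prove a quantile bound of order $\sqrt{T\ln(1/\epsilon)}$.
The available bounds in terms of $V(E)$ are polynomial in the dimension: the main term is $\sqrt{V(E)d^2\ln T}$ for MetaGrad~\citep{vanerven2016metagrad}, and $\sqrt{V(E)kd\ln(dT)}$ for Squint on a net of subspaces.
We know of no earlier matrix bound that is both second-order and quantile.

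We will show that if $n\le d/2$, $V(F)\le v$ and $C(F)\le jv$, then the optimal regret for large $v$ is of order $\sqrt{v\Gamma}$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}
kj\ln\dfrac{ed}{\max\{n,j\}} & \text{if } j\le d,\\[2ex]
kd\ln\dfrac{ej}{d} & \text{if } j> d.
\end{cases}
\end{equation}

We use the learning rates $\eta_i=2^{-i}/k$ with weights $w_i=\frac1{i(i+1)}$ for $i\ge1$, so that $\sum_iw_i=1$.
Define $\kappa(s)=2\ln(2+\log_2(1+s))$ and
\[
\cB(s,H)=3\sqrt{s\,(H+\kappa(s))}+2k\,(H+\kappa(s)).
\]
The next two lemmas are standard.
The first is the trace form of the inequality behind Squint; similar corrections appear in~\citet{tropp2012user} and \citet{steinhardt2014adaptivity}.

\begin{lemma}\label{lem:step}
For Hermitian $A$ and $X$ with $\|X\|\le\frac12$, we have $\tr e^{A+X-X^2}\le\tr e^A+\inner{e^A,X}$.
\end{lemma}
\begin{proof}
By the Golden--Thompson inequality, the left-hand side is at most $\tr(e^Ae^{X-X^2})$.
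Moreover, $e^{X-X^2}\preceq I+X$, because $e^{x-x^2}\le1+x$ for $x\ge-\frac12$.
\end{proof}

\begin{lemma}\label{lem:tune}
If $s,H\ge0$ and $\eta_ix-\eta_i^2s\le H+\ln(1/w_i)$ for all $i$, then $x\le\cB(s,H)$.
\end{lemma}
\begin{proof}
Let $K=H+\kappa(s)\ge1$, and let $i$ be the first index with $\eta_i^2s\le K$.
If $i=1$, then $x\le\eta_1s+K/\eta_1\le\sqrt{sK}+2kK$.
Otherwise $4\eta_i^2s>K$.
This gives $2^i<2\sqrt s/k$, hence $\ln(1/w_i)\le\kappa(s)$, and therefore $x\le\eta_is+K/\eta_i\le3\sqrt{sK}$.
\end{proof}

\section{Squint for Subspaces}
The idea is to represent each subspace by $j$ copies of a vector.
Averaging the loss over the copies divides the contribution of $C(E)$ by $j$.
In return, we pay the logarithm of the dimension of the space that these representations span.

If $E$ has orthonormal basis $e_1,\ldots,e_k$, define the unit vectors $\omega_E=e_1\wedge\cdots\wedge e_k\in\Lambda^k\bbC^d$ and $\psi_E=\omega_E^{\otimes j}$.
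They are unique up to a phase.
Let $\cH_j(F)$ be the span of $\{\psi_E:E\subseteq F\}$, and let $\cH_j=\cH_j(\bbC^d)$.
We use the following classical fact \citep[Lectures 6 and 15]{fulton1991representation}.
If $\dim F=n$, then $\cH_j(F)$ is an irreducible representation of the unitary group of $F$.
Its character is the Schur polynomial of the rectangle with $k$ rows and $j$ columns, and its dimension is
\[
N_j(n)=\prod_{x=1}^k\prod_{z=1}^j\frac{n-k+x+z-1}{x+z-1}.
\]
This is MacMahon's count of the plane partitions in a $k\times(n-k)\times j$ box.
For example, $N_1(n)=\binom nk$ and $N_j(k)=1$.
By Schur's lemma, a uniformly random $E\subseteq F$ satisfies
\begin{equation}\label{eq:schur}
\E[\psi_E\psi_E^*]=\frac{1}{N_j(n)}\cdot\big(\text{projector onto }\cH_j(F)\big).
\end{equation}

A Hermitian matrix $L$ acts on $\Lambda^k\bbC^d$ by $\widehat L(x_1\wedge\cdots\wedge x_k)=\sum_a x_1\wedge\cdots\wedge Lx_a\wedge\cdots\wedge x_k$.
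The eigenvalues of $\widehat L$ are the sums of $k$ of the $d$ eigenvalues of $L$.
Let $L^{[j]}$ be the average of the $j$ operators that apply $\widehat L$ to one tensor factor.
Then $e^{L^{[j]}}$ is the natural action of $g=e^{L/j}$, which maps $\psi_E$ to a multiple of $\psi_{gE}$.
In particular, $L^{[j]}$ preserves $\cH_j$, and we view it as an operator on that space.
Define the instantaneous regret operator
\[
r_t^{[j]}=\inner{P_t,L_t}I-L_t^{[j]},\qquad\text{which satisfies }\|r_t^{[j]}\|\le k.
\]
For a Hermitian operator $W$ on $\cH_j$, let $\cP_j(W)$ be the Hermitian $d\times d$ matrix such that $\inner{\cP_j(W),L}=\inner{W,L^{[j]}}$ for all Hermitian $L$.

\begin{lemma}\label{lem:lift}
If $W\succeq0$ and $\tr W=1$, then $0\preceq\cP_j(W)\preceq I$ and $\tr\cP_j(W)=k$.
Moreover, for every $E$,
\[
\psi_E^*r_t^{[j]}\psi_E=\inner{P_t-E,L_t}
\quad\text{and}\quad
\|r_t^{[j]}\psi_E\|^2=\inner{P_t-E,L_t}^2+\frac{\|(I-E)L_tE\|_F^2}{j}.
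\]
\end{lemma}
\begin{proof}
The first claim holds because $I^{[j]}=kI$ and $(xx^*)^{[j]}$ has spectrum in $[0,1]$ for every unit vector $x$.
For the second, extend $e_1,\ldots,e_k$ to an orthonormal basis of $\bbC^d$.
Then $\widehat L\omega_E=\inner{E,L}\omega_E+\xi$ with $\xi=\sum_{a\le k<b}(e_b^*Le_a)\,\omega_{a\to b}$, where $\omega_{a\to b}$ is $\omega_E$ with $e_a$ replaced by $e_b$.
Thus $\xi\perp\omega_E$ and $\|\xi\|=\|(I-E)LE\|_F$.
It follows that $L^{[j]}\psi_E-\inner{E,L}\psi_E$ is the average of $j$ vectors of norm $\|\xi\|$, which are orthogonal to each other and to $\psi_E$.
\end{proof}

Our algorithm keeps one operator on $\cH_j$ for each pair $i,j\ge1$ and predicts as follows:
\begin{equation}
W_t^{ij}=\frac{w_iw_j}{N_j(d)}\exp\Big(\sum_{s=1}^t\big(\eta_ir_s^{[j]}-\eta_i^2(r_s^{[j]})^2\big)\Big),
\quad
P_t=\frac{\sum_{i,j}\eta_i\,\cP_j(W_{t-1}^{ij})}{\sum_{i,j}\eta_i\tr W_{t-1}^{ij}}.
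\tag{Subspace Squint}
\end{equation}
This is a valid prediction by Lemma~\ref{lem:lift}.

\paragraph{Analysis}
The potential is the total trace.
The following lemma also shows inductively that the series above converge.

\begin{lemma}\label{lem:potential}
Subspace Squint satisfies $\sum_{i,j}\tr W_t^{ij}\le1$ for all $t$.
\end{lemma}
\begin{proof}
The sum equals $1$ at $t=0$, and
\begin{align*}
\sum_{i,j}\big(\tr W_t^{ij}-\tr W_{t-1}^{ij}\big)
&\le\sum_{i,j}\eta_i\inner{W_{t-1}^{ij},r_t^{[j]}} \tag{Lemma~\ref{lem:step}}\\
&=\inner{P_t,L_t}\sum_{i,j}\eta_i\tr W_{t-1}^{ij}-\sum_{i,j}\eta_i\inner{\cP_j(W_{t-1}^{ij}),L_t},
\end{align*}
which is zero by the definition of $P_t$.
\end{proof}

The role of $\ln(1/\epsilon)$ is now played by $H_j(n)=\ln\big(N_j(d)/N_j(n)\big)$.

\begin{theorem}\label{thm:upper}
For all $T$, all $j\ge1$, and all subspaces $F$ of any dimension $n\ge k$, Subspace Squint ensures
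\[
\Reg(F)\le\cB\Big(V(F)+\frac{C(F)}j,\ H_j(n)+2\ln(j+1)\Big).
\]
\end{theorem}
\begin{proof}
If $A$ is Hermitian and $\Pi$ is a projector of rank $N$, then two applications of Jensen's inequality give
\begin{equation}\label{eq:jensen}
\tr e^A\ge N\exp\big(\inner{\Pi,A}/N\big).
\end{equation}
Take $A$ to be the exponent in $W_T^{ij}$ and $\Pi$ the projector onto $\cH_j(F)$.
Lemma~\ref{lem:potential} gives $\tr e^A\le N_j(d)/(w_iw_j)$.
Evaluating $\inner{\Pi,A}/N$ by~\eqref{eq:schur} and Lemma~\ref{lem:lift}, we get
\begin{equation}\label{eq:each-rate}
\eta_i\Reg(F)-\eta_i^2\Big(V(F)+\frac{C(F)}j\Big)\le H_j(n)+\ln\frac1{w_iw_j}.
\end{equation}
It remains to apply Lemma~\ref{lem:tune}.
\end{proof}

\begin{lemma}\label{lem:size}
If $k\le n\le d/2$, then $H_j(n)=\Theta(\Gamma)$, with $\Gamma$ as in~\eqref{eq:Gamma}.
\end{lemma}
\begin{proof}
We have $H_j(n)=\sum_{x\le k}\sum_{z\le j}\ln\rho_{xz}$, where
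\[
1+\frac{d}{2(n+z)}\le\rho_{xz}=1+\frac{d-n}{n-k+x+z-1}\le1+\frac dz.
\]
Suppose $j\le d$.
Since $n-k+x\ge nx/k$, we have $\rho_{xz}\le2d/\max\{nx/k,z\}$.
Using $m!\ge(m/e)^m$ then gives $H_j(n)\le kj\ln(2ed/\max\{n,j\})$.
In the other direction, $\rho_{xz}\ge1+d/(4\max\{n,j\})$.

If $j>d$, then $\prod_z\rho_{xz}\le\binom{d+j}d\le(2ej/d)^d$, while $\sum_z\ln\rho_{xz}\ge\sum_z\frac d{4(d+z)}=\Omega(d\ln(ej/d))$.
\end{proof}

Thus, whenever $n\le d/2$, $V(F)\le v$ and $C(F)\le jv$, we have
\[
\Reg(F)=O\Big(\sqrt{v\,(\Gamma+\kappa(v))}+k\,(\Gamma+\kappa(v))\Big),
\]
where $\kappa(v)$ is of order $\ln\ln v$ and the algorithm knows none of $v$, $j$ and $n$.
If these are known and $v\ge k^2\Gamma$, then keeping a single pair $(i,j)$ with weight one gives $O(\sqrt{v\Gamma})$.
For $k=j=1$ we have $H_1(n)=\ln(1/\epsilon)$, and on diagonal losses the theorem gives the usual Squint bound.
For $k>1$ it does not subsume the worst-case bounds of~\citet{nie2016online}, since $V(F)$ can be of order $k^2T$.

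Taking copies is a noncommutative form of Maurey's empirical method.
The vectors $\psi_E$ are the coherent states of~\citet{perelomov1972coherent}, and the small dimension of their span is a familiar tool in quantum information~\citep{christandl2009postselection}.

\paragraph{Learning Quantum States}
As an application, let $k=1$ and suppose that the learner pays $g_t^2$, where $g_t=\inner{P_t,A_t}-b_t$ for a measurement $0\preceq A_t\preceq I$ and an outcome $b_t\in[0,1]$.
Run Subspace Squint on $L_t=(I+g_tA_t)/2$.
With $a_t=\inner{P_t-E,A_t}$, the square-loss regret is $\sum_t(2g_ta_t-a_t^2)\le4\Reg(E)-4V(E)$.
By~\eqref{eq:each-rate} with $i=1$, this is $O\big(T/j+\ln\binom{d+j-1}j\big)$ for every $j$.

A state of rank $m$ is the marginal of a pure state in dimension $D=md$.
Playing in that dimension and optimizing over $j$, the regret against all states of rank at most $m$ is
\[
O\Big(\sqrt{T\ln(eD/\sqrt T)}\Big)\ \text{ for }T\le D^2,
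\qquad
O\big(D\ln(eT/D^2)\big)\ \text{ for }T\ge D^2.
\]
For the square loss, this improves on the $O(\sqrt{T\ln d})$ bound of~\citet{aaronson2018online}.

\section{A Matching Lower Bound}
Our adversary keeps each loss orthogonal to the learner's play, as in~\citet{abernethy2008optimal}.
It must also spread the losses over many directions, so that the comparator accumulates little variance.
The next lemma achieves this by a rank argument in the style of~\citet{pataki1998rank}.

\begin{lemma}\label{lem:spread}
Let $p\ge\max\{q,24\}$ and $\tau\ge pq$.
Suppose that real $p\times q$ matrices $Y_1,\ldots,Y_\tau$ arrive one at a time.
One can answer each $Y_t$ with a real $p\times q$ matrix $Z_t$ such that $\|Z_t\|\le1$, $\inner{Y_t,Z_t}=0$, and:
\begin{enumerate}
\item[(i)] $\sum_t\inner{B,Z_t}^2\le9\tau\|B\|_F^2/p$ for every real $p\times q$ matrix $B$;
\item[(ii)] at least $q/80$ singular values of $\sum_tZ_t$ are at least $\sqrt\tau/2$.
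\end{enumerate}
\end{lemma}
\begin{proof}
Divide the rounds into blocks of length $\lfloor pq/4\rfloor-2\ge pq/8$, the last possibly shorter.
There are at most $9\tau/(pq)$ blocks.
At time $t$, write $S=\sum_{s<t}Z_s$.
Consider the matrices orthogonal to $Y_t$, to $S$, to $SS^\top S$, and to all earlier $Z_s$ of the current block.
They form a space of codimension at most $pq/4$.
Let $Z_t$ be an extreme point of the intersection of this space with the unit ball of the operator norm.

Suppose that $Z_t$ has $u$ singular values below $1$.
Small perturbations of the corresponding $(p-q+u)\times u$ block of its singular value decomposition stay in the unit ball.
Extremality therefore forces $u(p-q+u)\le pq/4$, which implies $u\le q/2$.
Hence $q/2\le\|Z_t\|_F^2\le q$.
By Bessel's inequality, each block contributes at most $q\|B\|_F^2$ to the sum in (i), which proves (i).

Since $Z_t\perp S$, the sum of the first $t$ answers has squared Frobenius norm between $qt/2$ and $qt$.
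Now expand $\|S+Z_t\|_4^4$, the fourth power of the Schatten $4$-norm, into $16$ traces.
One of them is $\|S\|_4^4$, and the four with one factor $Z_t$ equal $\inner{SS^\top S,Z_t}=0$.
By H\"older's inequality, the six with two such factors are each at most $q(t-1)$, the four with three are each at most $q\sqrt{t-1}$, and the last is at most $q$.
Summing over $t$ gives $\|\sum_tZ_t\|_4^4\le5q\tau^2$.
If exactly $N$ singular values are at least $\sqrt\tau/2$, then Cauchy--Schwarz gives $q\tau/2\le q\tau/4+\sqrt{5Nq\tau^2}$.
Thus $N\ge q/80$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are universal constants $c>0$ and $d_0$ such that the following holds.
Let $d\ge d_0$, $k\le n\le d/2$ and $j\ge1$, and let $v$ be sufficiently large in terms of $d$ and $j$.
Against any learner, the adversary can play a finite sequence of real loss matrices such that
\[
V(F_n^\star)\le v,\qquad C(F_n^\star)\le jv,\qquad\Reg(F_n^\star)\ge c\sqrt{v\Gamma}.
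\]
\end{theorem}
\begin{proof}
We first obtain these inequalities for some $n$-dimensional subspace $F$.
The losses will be $L_t=(I-G_t)/2$ with $G_t=Z_t+Z_t^\top$, where $Z_t$ comes from Lemma~\ref{lem:spread} and maps one real subspace to an orthogonal one.
In particular, $\|G_t\|\le1$.
We use the linear constraint of the lemma to enforce $\inner{P_t,G_t}=0$.
Then every $E$ satisfies
\[
\inner{P_t-E,L_t}=\tfrac12\inner{E,G_t}\qquad\text{and}\qquad\|(I-E)L_tE\|_F^2\le k/4.
\]
We identify real subspaces with their complex spans.
Let $d_0=320\cdot24$ and $q_*=\max\{n,j,24\}$.
In both cases below, a large enough $v$ ensures $\tau\ge d^2$, so that the lemma applies.

\medskip\noindent\emph{Case 1: $d\ge320q_*$.}
Here the adversary repeatedly shrinks the subspace on which it plays.
Let $m\ge1$ be the largest integer with $2\cdot160^mq_*\le d$, so that $\Gamma=O(kjm)$.
Put $q_l=160^{m-l}q_*$, and start from a real subspace $F_0$ of dimension $2q_0$.

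In stage $l=1,\ldots,m$, split $F_{l-1}$ into two orthogonal halves, and apply the lemma between them for $\tau$ rounds with $p=q=q_{l-1}$.
The positive eigenvalues of the stage's sum $\sum G_t$ are the nonzero singular values of $\sum Z_t$.
By (ii), at least $q_{l-1}/80=2q_l$ of them are at least $\sqrt\tau/2$.
Let $F_l\subseteq F_{l-1}$ be spanned by $2q_l$ corresponding eigenvectors.
At the end, take any $n$-dimensional $F\subseteq F_m$.

Fix $E\subseteq F$.
Each stage adds at least $k\sqrt\tau/4$ to $\Reg(E)$.
Within a stage, $\frac12\inner{E,G_t}=\inner{B,Z_t}$, where $B$ is the real part of an off-diagonal block of $E$, so that $\|B\|_F^2\le k$.
By (i), $V(E)\le9m\tau k/j$.
Also $C(E)\le m\tau k/4$.
The choice $\tau=\lfloor vj/(9mk)\rfloor$ respects both budgets and gives $\Reg(F)=\Omega(\sqrt{vkjm})$.

\medskip\noindent\emph{Case 2: $d<320q_*$.}
Here the adversary fixes $F$ to increasing precision.
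Let
\[
p=\lfloor d/4\rfloor,\quad q=\lceil n/10\rceil,\quad \mu=\min\{j,p\},\quad m=\max\{1,\lfloor\log_{16}(j/p)\rfloor\}.
\]
Since $\max\{n,j\}>d/320$, we have $\Gamma=O(k\mu m)$.
Note also that $16^m\le16j/\mu$.
As $p+2q+n\le d$, there are orthogonal real subspaces $X_1,X_2,X_3,X_4$ of dimensions $q$, $p+q$, $q$ and $n-q$.

We build maps $B_l:X_1\to X_2$, starting from $B_0=0$.
In stage $l=1,\ldots,m$, apply the lemma for $16^l\tau$ rounds to maps from $X_1$ into a $p$-dimensional subspace of $X_2$ that is orthogonal to the range of $B_{l-1}$.
Let $S_l$ be the sum of the $Z_t$ in this stage.
Choose $O_l:X_1\to X_2$ such that $\|O_l\|\le1$ and $\inner{O_l,S_l}$ equals the nuclear norm $\|S_l\|_1$, and set $B_l=B_{l-1}+4^{-l}O_l$.

Finally, let $B=B_m$, which has norm at most $1/3$.
Choose $D:X_1\to X_3$ with $D^\top D=I-B^\top B$.
Then $Jx=(x+Bx+Dx)/\sqrt2$ is an isometry on $X_1$, and we take $F=JX_1\oplus X_4$.

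In stage $l$, the matrix $G_t$ vanishes on $X_4$, and we have $J^\top G_tJ=\frac12(B^\top Z_t+Z_t^\top B)$ and $B_{l-1}^\top Z_t=0$.
Therefore every $E\subseteq F$ satisfies
\[
\inner{E,G_t}=\inner{(B-B_{l-1})\widetilde E,\,Z_t},\qquad\text{where }\widetilde E=\mathrm{Re}(J^\top EJ).
\]
Since $\|\widetilde E\|_F^2\le k$ and $\|B-B_{l-1}\|\le\frac43\cdot4^{-l}$, part (i) shows that the stage adds at most $4\tau k/p$ to $V(E)$.
For uniformly random $E\subseteq F$, the mean of $\widetilde E$ is $\frac knI$.
So the contribution of the stage to $\Reg(F)$ is
\[
\frac k{2n}\inner{B-B_{l-1},S_l}
\ge\frac k{2n}\cdot\frac23\cdot4^{-l}\|S_l\|_1
\ge\frac{kq\sqrt\tau}{480\,n}\ge\frac{k\sqrt\tau}{4800},
\]
where the second inequality uses (ii).
In total, $V(F)\le4m\tau k/\mu$ and $C(F)\le16^mk\tau\le16jk\tau/\mu$.
The choice $\tau=\lfloor v\mu/(16mk)\rfloor$ respects both budgets and gives $\Reg(F)=\Omega(\sqrt{vk\mu m})$.

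\medskip\noindent\emph{From $F$ to $F_n^\star$.}
Run the construction with $v/2$ in place of $v$, and append $M^3$ rounds with loss $(I-F)/M^2$.
These rounds do not decrease $\Reg(F)$, and they add at most $k^2/M$ to the values of $V$ and $C$ at any subspace.
They add $M(I-F)$ to the cumulative loss, so $F_n^\star\to F$ as $M\to\infty$.
By continuity, $F_n^\star$ respects both budgets for large $M$.
By the definition of $F_n^\star$, we also have $\Reg(F_n^\star)\ge\Reg(F)$.
\end{proof}

Together, the two theorems identify the minimax regret under these budgets as $\Theta(\sqrt{v\Gamma})$.
For example, with $k=n=1$ and $j=d$, the regret to the best eigenvector is $\Theta(\sqrt{vd})$.
The regret to the best of $d$ experts under the same variance budget is $O(\sqrt{v\ln d})$.

\section{A Variant with a Shared Variance}
Subspace Squint handles operators of size $N_j(d)$, so we can implement it efficiently only when it is restricted to bounded $kj$.
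The obstacle is the term $(r_s^{[j]})^2$ in the exponent.
Following~\citet{luo2026short}, we now replace this term by a scalar.
As in~\citet{freund2026second}, the scalar is chosen to keep the potential constant.

Fix $j$, and write $r_t=r_t^{[j]}$ and $R_t=\sum_{s\le t}r_s$.
Let $\Phi(x,y)=\sum_iw_ie^{\eta_ix-\eta_i^2y}$, with primes denoting derivatives in $x$.
Starting from $y_0=0$, define $P_t$ (scaled to have trace $k$) and $y_t$ by
\begin{equation}
P_t\propto\cP_j\big(\Phi'(R_{t-1},y_{t-1})\big),\qquad \tr\Phi(R_t,y_t)=N_j(d).
\tag{shared variant}
\end{equation}

This algorithm never needs to form $\cH_j$.
With $\bar L=\sum_{s\le t}L_s$, the operator $R_t$ is a scalar minus $\bar L^{[j]}$.
Now $\tr e^{-\eta\bar L^{[j]}}$ is a Schur polynomial in the eigenvalues of $e^{-\eta\bar L/j}$, and its gradient in $\bar L$ is $-\eta\,\cP_j(e^{-\eta\bar L^{[j]}})$.
Given an eigendecomposition of $\bar L$, the Jacobi--Trudi determinant yields both in $\mathrm{poly}(d,j)$ arithmetic operations.
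The value $y_t$ is then found by a line search.
If $T$ is known, only $O(\ln T)$ learning rates need to be kept, since Lemma~\ref{lem:tune} will never select the others.

\paragraph{Analysis}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $R_{t-1}$, write $r_t$ in the corresponding basis, and suppress the argument $y_{t-1}$ of $\Phi$.
With $f(s)=\tr\Phi(R_{t-1}+sr_t)$, define
\begin{equation}\label{eq:h}
h_t=\frac{f''(0)}{\tr\Phi''(R_{t-1})}
=\frac{1}{\sum_a\Phi''(\lambda_a)}\sum_{a,b}\frac{\Phi'(\lambda_a)-\Phi'(\lambda_b)}{\lambda_a-\lambda_b}\,|(r_t)_{ab}|^2 ,
\end{equation}
where the quotient means $\Phi''(\lambda_a)$ if $\lambda_a=\lambda_b$.
We reduce each round to a scalar one by the theorem of~\citet{stahl2013proof}: for Hermitian $A$ and $X$, there is a nonnegative measure $\nu$ on $[\lambda_{\min}(X),\lambda_{\max}(X)]$ such that $\tr e^{A+sX}=\int e^{sx}d\nu(x)$ for all real $s$.

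\begin{lemma}\label{lem:clock}
The value $y_t$ is well defined, and $y_{t-1}\le y_t\le y_{t-1}+2h_t$.
Moreover, $h_t\le k^2$.
\end{lemma}
\begin{proof}
The function $f$ is convex, and $f'(0)=0$ by the choice of $P_t$.
Thus $f(1)\ge f(0)=N_j(d)$.
Since $\tr\Phi(R_t,y)$ decreases strictly and continuously to zero in $y$, there is a unique $y_t$, and $y_t\ge y_{t-1}$.

By Stahl's theorem, the $i$-th term of $f(s)$ equals $\int e^{s\eta_ix}d\nu_i(x)$ for a nonnegative measure $\nu_i$ on $[-k,k]$.
In these terms,
\[
\sum_i\int\eta_ix\,d\nu_i=0\qquad\text{and}\qquad\sum_i\int\eta_i^2(x^2-h_t)\,d\nu_i=0,
\]
so $0\le h_t\le k^2$.

Next, $e^{a-2b}\le1+a+a^2-b$ whenever $|a|\le\frac12$ and $0\le b\le\frac14$.
By convexity in $b$, it suffices to check the endpoints.
The case $b=0$ is standard, and the case $b=\frac14$ follows from $e^z\le1+z+z^2/2$ at $z=a-\frac12\le0$.
Therefore,
\[
\tr\Phi(R_t,y_{t-1}+2h_t)=\sum_i\int e^{\eta_ix-2\eta_i^2h_t}d\nu_i
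\le\sum_i\int\big(1+\eta_ix+\eta_i^2(x^2-h_t)\big)d\nu_i=N_j(d),
\]
which proves the upper bound on $y_t$.
\end{proof}

\begin{theorem}\label{thm:shared}
For all $T$ and all subspaces $F$ of any dimension $n\ge k$, the shared variant ensures $\Reg(F)\le\cB(y_T,H_j(n))$.
Furthermore, there are distributions $q_t$ over $k$-dimensional subspaces, each determined before round $t$, such that
\[
y_T\le2\sum_{t=1}^Th_t\le2\sum_{t=1}^T\E_{E\sim q_t}\bigg[\inner{P_t-E,L_t}^2+\frac{\|(I-E)L_tE\|_F^2}{j}\bigg].
\]
\end{theorem}
\begin{proof}
For every $i$, we have $w_i\tr e^{\eta_iR_T-\eta_i^2y_T}\le N_j(d)$.
The regret bound then follows from~\eqref{eq:jensen}, \eqref{eq:schur}, Lemma~\ref{lem:lift} and Lemma~\ref{lem:tune}.

Let $Q_t$ be $\Phi''(R_{t-1})$ scaled to have trace one.
The quotient in~\eqref{eq:h} is the average of the convex function $\Phi''$ between $\lambda_b$ and $\lambda_a$, so it is at most $\frac12(\Phi''(\lambda_a)+\Phi''(\lambda_b))$.
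Hence $h_t\le\inner{Q_t,r_t^2}$.
Now $Q_t$ is a positive combination of operators $e^{\eta R_{t-1}}$, and~\eqref{eq:schur} with $F=\bbC^d$ gives
\[
e^{\eta R_{t-1}}=N_j(d)\,\E\big[(e^{\eta R_{t-1}/2}\psi_E)(e^{\eta R_{t-1}/2}\psi_E)^*\big].
\]
Each $e^{\eta R_{t-1}/2}\psi_E$ is a multiple of some $\psi_{E'}$.
Thus $Q_t=\E_{E\sim q_t}[\psi_E\psi_E^*]$ for some distribution $q_t$, and Lemmas~\ref{lem:lift} and~\ref{lem:clock} complete the proof.
\end{proof}

This is the bound of Theorem~\ref{thm:upper} with the variance averaged under $q_t$ instead of under the comparator.
It is the same substitution that~\citet{luo2026short} makes for experts, and here it also makes the algorithm efficient.

\paragraph{Logarithmic Regret under an Eigengap}
The quantity $h_t$ can be far smaller than its upper bound in Theorem~\ref{thm:shared}, because~\eqref{eq:h} discounts off-diagonal entries by the gaps in the spectrum.
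To make use of this, let $k=j=1$, and let $\gamma_t$ be the gap between the two smallest eigenvalues of $\sum_{s\le t}L_s$.
Write $K(y)=\ln d+\kappa(y)$ and $K_T=K(2T)$.
The regret is $O(\sqrt{TK_T})$ on every sequence, and the same algorithm also has the following guarantee.

\begin{theorem}\label{thm:gap}
Let $k=j=1$ and $\Delta\in(0,1]$.
If $\gamma_t\ge\Delta t$ for all $t_0\le t\le T$, then the shared variant ensures
\[
\Reg(F_1^\star)=O\Big(\sqrt{t_0K_T}+\frac{\ln(dT)}\Delta\Big).
\]
\end{theorem}
\begin{proof}
Write $\cB(y)=\cB(y,\ln d)$.
The regret at time $t$ is the top eigenvalue $\lambda_1$ of $R_t$, and $\lambda_1\le\cB(y_t)$.
Call $t$ \emph{good} if $t\ge t_0$, $y_t\ge\max\{2^{10},K(y_t)\}$ and $\gamma_t\ge2\lambda_1$.
Fix a good $t<T$ and drop the subscript from $y_t$ and $\gamma_t$.

Splitting the sum over $i$ at $\frac14\log_2y$ shows that $\Phi(0)\le e^{-\sqrt y}+4/\log_2y\le5/\log_2y\le\frac12$.
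All eigenvalues of $R_t$ other than $\lambda_1$ are at most $-\gamma/2$.
Since $\tr\Phi(R_t)=d$, we get $\Phi(\lambda_1)\ge d/2$ and $\lambda_1>0$.
As $\ln\Phi$ is convex,
\[
\theta:=\frac{\Phi'(\lambda_1)}{\Phi(\lambda_1)}\ge\frac1{\lambda_1}\ln\frac{\Phi(\lambda_1)}{\Phi(0)}=\Omega\Big(\frac{K(y)}{\cB(y)}\Big)
\qquad\text{and}\qquad
\Phi''(\lambda_1)\ge\theta\,\Phi'(\lambda_1)\ge\frac{\theta^2d}2.
\]
On $(-\infty,-\gamma/2]$, maximizing each term over $\eta$ gives $\Phi'\le1/\gamma$ and $\Phi''\le3/\gamma^2$.
So $P_{t+1}$ puts weight at most $2/(\theta\gamma)$ outside the top eigenvector, which implies $|(r_{t+1})_{11}|\le2/(\theta\gamma)$.

Now consider~\eqref{eq:h} for round $t+1$, and recall that $\|r_{t+1}\|\le1$.
The entry $(1,1)$ contributes at most $4/(\theta\gamma)^2$.
The rest of the first row and column contribute at most $2/(\theta\gamma)$, and all other entries contribute at most $6/(\theta\gamma)^2$.
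Since also $h_{t+1}\le1$, we get $h_{t+1}\le12/(\theta\gamma)$.
The function $\cB$ is concave and nonnegative, and $\cB(y)\le5\sqrt{yK(y)}$ at a good time.
Hence
\[
\cB(y_{t+1})-\cB(y_t)\le2h_{t+1}\frac{\cB(y)}y=O\Big(\frac{\cB(y)^2}{\gamma\,yK(y)}\Big)=O\Big(\frac1{\Delta t}\Big).
\]

Let $\tau\in\{0,\ldots,T\}$ be the last time that is not good.
We claim that $y_\tau=O(t_0+K_T/\Delta^2)$.
Since $y_\tau\le2\tau$, this is clear if one of the first two conditions fails.
Otherwise, $\Delta\tau\le\gamma_\tau<2\cB(2\tau)$, which gives $\tau=O(K_T/\Delta^2)$.
Round $\tau+1$, if there is one, increases $y$ by at most $2$.
Summing the increments of $\cB$ over the remaining rounds proves the theorem.
\end{proof}

For example, suppose that the losses are i.i.d.\ and that the two smallest eigenvalues of their mean differ by $\Delta$.
Allow an adversary to corrupt them by a total of $c$ in operator norm.
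By the matrix Hoeffding inequality~\citep{tropp2012user}, the sum of $t$ uncorrupted losses deviates from its mean by $x$ or more with probability at most $2de^{-x^2/(8t)}$.
So with probability at least $1-1/T$, we have $\gamma_t\ge\Delta t/2$ for all $t_0\le t\le T$, where $t_0=O(\ln(dT)/\Delta^2+c/\Delta)$.
The expected regret is therefore
\[
O\Big(\frac{\ln(dT)}\Delta+\sqrt{\frac{cK_T}\Delta}\Big).
\]
The term $\ln(d)/\Delta$ is needed already for experts~\citep{mourtada2019optimality}, and a $\ln T$ term is typical of curved decision sets~\citep{huang2017following}.
General curvature-adaptive methods~\citep{vanerven2016metagrad,cutkosky2018black} also lead to fast rates here, but their bounds multiply the dependence on $d$ by the dependence on $T$.

We close by noting that the uniform prior is not essential for Theorem~\ref{thm:upper}.
One can drop the factor $1/N_j(d)$ and add $\ln\Pi_j$ to the exponent of $W_t^{ij}$, for any $\Pi_j\succ0$ of trace one on $\cH_j$.
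Lemma~\ref{lem:potential} is unchanged.
Using the Gibbs variational principle in place of~\eqref{eq:jensen}, the theorem then holds for every distribution over subspaces $E$, with $H_j(n)$ replaced by the quantum relative entropy of $\E[\psi_E\psi_E^*]$ with respect to $\Pi_j$.

\end{document}
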